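# Exponentially Slow Starting Points for the Primal-Dual Interior Point Method under Every Symmetric Step Length Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic primal-dual interior point method for linear programming moves along a Newton direction, and leaves a centering parameter and two step lengths free. The known exponential lower bounds on its number of iterations assume that it stays in a neighborhood of the central trajectory. This paper proves such bounds with no neighborhood. We construct a linear program with $n$ variables and a badly centered, strictly feasible starting point from which $2^{(n-3)/2}$ iterations are needed to reduce the duality gap by one percent, for every choice of centering parameters in $[0,1]$ and of common step lengths. A similar bound holds for the infeasible method started from the all-ones vectors. Bounds of $2^{\Omega(n)}$ also hold for step lengths of bounded ratio, and for all symmetric rules, such as moving the same fraction of the way to the primal and dual boundaries. The data have exponentially many bits, so these results exclude strongly polynomial bounds, not polynomial ones. From some of the hard starting points, two iterations with very unequal step lengths reach a prescribed accuracy.

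**Key words:** Primal-Dual Interior Point Algorithm, Linear Program, Step Length, Exponential Lower Bound, Warm Start

**Abbreviated Title:** Lower Bounds for Step Length Rules

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ of rank $m$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, we study the problems

$$
\begin{array}{lll}
\text{(P)} & \text{Minimize } c^Tx & \text{subject to } Ax=b,\ x\ge0,\\
\text{(D)} & \text{Maximize } b^Ty & \text{subject to } A^Ty+z=c,\ z\ge0.
\end{array}
$$

Write $S_{++}$ for the set of feasible triples $(x,y,z)$ with $x,z>0$. Put $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$, $e=(1,\dots,1)^T$ and $f=x^Tz/n$. If $S_{++}$ is nonempty, then for each $\mu>0$ it contains exactly one point $(x(\mu),y(\mu),z(\mu))$ with $Xz=\mu e$. These points form the central trajectory [10].

Kojima, Megiddo and Mizuno [5] treat many algorithms as instances of one generic primal-dual method, the GPD method. At a point with $x,z>0$, it chooses a centering parameter $\beta$ and solves

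$$
Z\Delta x+X\Delta z=\beta fe-Xz,\qquad A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta z=c-A^Ty-z. \tag{1}
$$

It then chooses step lengths $\alpha_p,\alpha_d\ge0$ and moves to

$$
x^+=x+\alpha_p\Delta x>0,\qquad y^+=y+\alpha_d\Delta y,\qquad z^+=z+\alpha_d\Delta z>0. \tag{2}
$$

In [5] the iterates lie in $S_{++}$, so the residuals in (1) vanish. With nonzero residuals we obtain the infeasible method of [6; 8]. We call any sequence generated by (1) and (2) a *run*.

Let $\hat\alpha_p$ and $\hat\alpha_d$ be the steps to the primal and dual boundaries. Implementations such as [9] take

$$
\alpha_p=\theta\hat\alpha_p,\qquad \alpha_d=\theta\hat\alpha_d \tag{3}
$$

with $\theta$ close to 1, and pay no attention to neighborhoods of the central trajectory. Rules G and P of [5] showed that global and polynomial-time convergence do not require an explicit neighborhood either. We ask the converse question: how fast can the method be made by a free choice of its parameters?

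Todd and Ye [15] proved an $\Omega(n^{1/3})$ lower bound for long-step algorithms in a wide neighborhood. Deza, Nematollahi and Terlaky [4] obtained nearly $\sqrt n$ for path-following algorithms. Allamigeon, Benchimol, Gaubert and Joswig [1] found linear programs with $3r+1$ inequalities on which a polygonal curve traversing the wide neighborhood needs $2^{r-1}$ segments. This has been extended to all self-concordant barriers [3; 19] and to Markov decision processes [20]. The least number of such segments, the *straight line complexity*, characterizes path following up to a polynomial factor [2].

All these exponential bounds count segments inside a neighborhood. They do not apply to a rule which

(i) steps arbitrarily close to the boundary,

(ii) changes $\beta$ at will, without restoring centrality, or

(iii) takes steps much longer than the Newton step.

The purpose of this paper is to prove bounds that allow all three. We distinguish two classes of runs.

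- A run is *$\rho$-balanced* if $\alpha_p\le\rho\alpha_d$ and $\alpha_d\le\rho\alpha_p$ at every iteration. The case $\rho=1$ is that of a common step length.
- A run is *symmetric* if $\alpha_p=\alpha_d$ at every iteration at which $\hat\alpha_p=\hat\alpha_d$.

Common step lengths include Rule P and every line search along the joint direction. Symmetric runs also include those generated by (3), with any sequence of fractions $\theta\in(0,1)$ and with or without a cap at 1. In either class the parameters may be chosen with full knowledge of the optimal solution.

Our results are as follows.

(A) For each $\rho\ge1$ and odd $n\ge7$, there are a linear program and a set $\Omega\subset S_{++}$ of starting points with this property. Every $\rho$-balanced run from $\Omega$ with $\beta\in[0,1]$ needs $2^{(n-3)/2}$ iterations to reduce the gap by one percent (Theorem 3.1).

(B) For each $\rho\ge1$ and even $n\ge6$, there is a linear program on which every $\rho$-balanced run from the infeasible point $(e,0,e)$ needs $2^{(n-2)/2}$ iterations to reduce the dual residual by one percent. Here $\beta$ may be any real number (Theorem 4.1).

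(C) After the number of variables is doubled, both conclusions hold for every symmetric run (Corollary 5.1).

(D) For each $\varepsilon>0$, some point of $\Omega$ admits a run of two iterations, with unrestricted step lengths, whose final gap is at most $\varepsilon$ (Theorem 5.2).

Thus no balanced or symmetric rule has an iteration bound that is polynomial in $n$ and valid for all starting points, even for a one percent improvement. The use of different primal and dual step lengths is one of the differences between theory and practice listed in [5]. By (A) and (D), it can save an exponential factor over the best possible common step lengths.

**The scope of the results.** As in [1], the data have exponentially many bits. Unlike in [1], the starting point is deliberately unfavorable, and we claim nothing about well centered feasible starts.

In (A) poor centering is unavoidable. Let $\pi^0=\min_j x^0_jz^0_j/f^0$. The potential reduction algorithm of [7] uses common steps and halves the gap in $O(\sqrt n+n\log(1/\pi^0))$ iterations. Our example needs $\Omega(n^{-1}\log(1/\pi^0))$ iterations, so this dependence on $\pi^0$ is optimal there up to a polynomial factor in $n$. A small $\pi^0$ does not by itself force a long run. If $x^0=x(\mu)$ and $f^0\ge\mu$, one unit step reaches the trajectory whatever $z^0$ is.

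In (B) the products $x^0_jz^0_j$ are all equal, but the start is much smaller than the optimal solution. The polynomial analysis in [18] assumes the opposite. Finally, our bounds concern the direction (1), and do not cover Mehrotra's corrector [12].

**The idea of the proof.** We measure progress by the duality gap of a *reference problem* whose cost differs in one coefficient. To solve the actual problem, the method has to make this gap, which we call the height, very large. The Newton equation assigns the same target to every product $x_jz_j$, however small it is. Consequently one designated pair $(x_1,z_1)$ must account for a fixed share of any large increase in height. This replaces the neighborhood. It prevents an iteration from passing two corners of a staircase with exponentially many corners.

The staircase is a variant of the construction in [1]. The function $h$ below, and the alternative that it is nearly constant or nearly linear along a segment, come from the analysis of the wide neighborhood in [2]. What is new is Lemma 3.3, which derives this alternative from the Newton equation with no centrality assumption, and the choice of problems on which the height must rise. We also mention the following related work.

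(i) Megiddo and Shub [11] showed that continuous trajectories started near the boundary can follow long simplex paths.

(ii) Wächter and Biegler [16] gave a nonconvex problem on which a class of infeasible methods fails for all step lengths.

(iii) Natura [14] proved that polynomially many circuit steps lead from any feasible point to any vertex. By (A), the analogue for Newton steps of common length is false.

## 2. Notation and the test problems

We use the following symbols.

- $e_1$: the first unit vector.
- $x^k$, $f^k$, etc.: quantities at the $k$th iterate.
- $x$, $x^+$, etc.: the current and the next iterate.
- $\alpha=\min\{\alpha_p,\alpha_d\}$.
- $x'=x+\alpha\Delta x$, etc.: the point reached with the common step $\alpha$. By (2), $x',z'>0$.

**Reference problems.** A reference problem is a linear program

$$
\text{(R)}\qquad \text{Minimize } \bar c^Tx\quad\text{subject to } \bar Ax=\bar b,\ x\ge0,\ x\in\mathbb R^d,
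$$

which has a strictly feasible primal-dual pair. Let $\bar v$ be its optimal value. For $M>0$ define

$$
h(M)=\max\{x_1:\bar Ax=\bar b,\ x\ge0,\ \bar c^Tx\le\bar v+M\},\qquad h^*(M)=\frac{M}{h(M)}.
$$

The function $h$ is finite, positive, nondecreasing and concave. Hence $h^*$ is nondecreasing too. We call an interval $[M,M']$ *straight* if

$$
\min\left\{\frac{h(M')}{h(M)},\ \frac{h^*(M')}{h^*(M)}\right\}\le 8d.
$$

A *state* is a quadruple $(x,y,z,\sigma)$ such that

$$
\bar Ax=\bar b,\qquad \bar A^Ty+z+\sigma e_1=\bar c,\qquad x,z>0,\qquad \sigma\ge0. \tag{4}
$$

We put $\lambda=z_1+\sigma$, and define the *height* of the state by

$$
M=\bar c^Tx-\bar b^Ty=x^Tz+\sigma x_1. \tag{5}
$$

**The staircase.** Fix an integer $r\ge2$ and a number $\rho\ge1$. Let

$$
N=2^r,\qquad d=2r+2,\qquad t=\lceil 32\rho dN\rceil,\qquad T=t^N. \tag{6}
$$

Note that $t\ge768$. Define affine functions of $u=(u_0,\dots,u_r)$ by

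$$
w_0=T,\qquad w_i=t^{-N/2^i}(u_{i-1}+w_{i-1})\quad(i=1,\dots,r),
$$

and

$$
g_1=u_r,\qquad g_{1+i}=u_{i-1}-u_i,\qquad g_{r+2}=u_0,\qquad g_{r+2+i}=w_{i-1}-u_i\qquad(i=1,\dots,r).
$$

We call $u$ feasible if $g_j(u)\ge0$ for all $j$. In that case $0\le u_r\le\dots\le u_0$ and $u_r\le u_1\le T$.

Let $u^0_i=r+1-i$. Then $g_j(u^0)=1$ for $j\le r+1$, and $g_{r+2}(u^0)=r+1$. Since $w_i(0)=t^{N/2^i}$, we also have $g_j(u^0)\ge t^2-r$ for $j>r+2$. Put

$$
x_j(u)=g_j(u)/g_j(u^0)\qquad(j=1,\dots,d).
$$

The map $u\mapsto x(u)$ is affine and injective, and $x(u^0)=e$. Its image is therefore $\{x:\bar Ax=\bar Ae\}$ for a rational matrix $\bar A$ of full row rank. The *staircase* is the problem (R) with this $\bar A$, with $\bar b=\bar Ae$ and with $\bar c=e$. The triple $(e,0,e)$ is strictly feasible for it.

**The two test problems.** Lowering the first cost coefficient of the staircase by $T$ gives

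$$
\text{(I)}\qquad \text{Minimize } e^Tx-Tx_1\quad\text{subject to } \bar Ax=\bar b,\ x\ge0,
$$

with $n=2r+2$ variables. Adding a redundant bound on $x_1$, as in the usual artificial construction of a dual starting point, gives

$$
\text{(F)}\qquad \text{Minimize } e^Tx-Tx_1\quad\text{subject to } \bar Ax=\bar b,\ \ x_1+\xi=T+t^2T^2,\ \ x\ge0,\ \xi\ge0,
$$

with $n=2r+3$ variables.

Let $\zeta$ be the dual slack of $\xi$. The multiplier of the last equation of (F) is $-\zeta$, and the other dual constraints read

$$
\bar A^Ty+z+\sigma e_1=e,\qquad\text{where }\sigma=T-\zeta.
$$

So a strictly feasible pair of (F) with $\sigma\ge0$ determines a state. Its duality gap in (F) is $nf=x^Tz+\xi\zeta$.

Let $\Omega$ be the set of strictly feasible pairs of (F) with $\sigma\ge1/t$ and $M\le t$. Its relative interior contains the point

$$
x=e,\qquad y=0,\qquad z=e-\tfrac12e_1,\qquad \zeta=T-\tfrac12, \tag{7}
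$$

for which $\sigma=1/2$ and $M=d$.

## 3. An exponential lower bound from feasible starting points

**Theorem 3.1.** *Let $r\ge2$ and $\rho\ge1$. Every $\rho$-balanced run on (F) which starts in $\Omega$ and uses parameters $\beta\in[0,1]$ satisfies*

$$
f^k>0.99\,f^0\qquad\text{for all }k<2^r.
$$

We need four lemmas. The first two hold for every reference problem.

**Lemma 3.2.** *Every state satisfies $x_1\le h(M)$ and $\lambda\le2h^*(M)$.*

*Proof:* By (4), $y$ is dual feasible for (R). Hence $\bar b^Ty\le\bar v\le\bar c^Tx$, and both objective values are within $M$ of $\bar v$. This gives the first inequality. If $\hat x$ attains $h(M)$, then

$$
\lambda h(M)\le\hat x^T(z+\sigma e_1)=\bar c^T\hat x-\bar b^Ty\le2M.\qquad∎
$$

We next consider one iteration from a state. Its direction is assumed to satisfy

$$
Z\Delta x+X\Delta z=\nu e-Xz,\qquad \bar A\Delta x=0,\qquad \bar A^T\Delta y+\Delta z+\Delta\sigma\,e_1=0 \tag{8}
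$$

for some real numbers $\nu$ and $\Delta\sigma$. The variable $\sigma$ moves with the dual step, so $\sigma^+=\sigma+\alpha_d\Delta\sigma$ and $\sigma'=\sigma+\alpha\Delta\sigma$. We also assume

$$
\sigma'\ge\alpha z_1. \tag{9}
$$

Then $(x',y',z',\sigma')$ is a state.

**Lemma 3.3.** *Under (8) and (9),*

$$
M'-M\le d\,(\lambda x_1'+x_1\lambda'). \tag{10}
$$

*If $M'\ge M$, the interval $[M,M']$ is straight.*

*Proof:* By (8), $\Delta x$ is orthogonal to $\Delta z+\Delta\sigma\,e_1$. Hence (5) gives

$$
\begin{aligned}
M'-M&=\alpha(z^T\Delta x+x^T\Delta z)+\sigma(x_1'-x_1)+x_1(\sigma'-\sigma)\\
&\le\alpha(d\nu-x^Tz)+\sigma x_1'+x_1\sigma'.
\end{aligned}\tag{11}
$$

The first component of the first equation in (8) gives

$$
\alpha\nu=\alpha x_1z_1+z_1(x_1'-x_1)+x_1(z_1'-z_1)\le\alpha x_1z_1+z_1x_1'+x_1z_1'.
$$

Substituting this in (11), we get

$$
\begin{aligned}
M'-M&\le(d-1)\alpha x_1z_1+d(z_1x_1'+x_1z_1')+\sigma x_1'+x_1\sigma'&&(\text{since }x^Tz\ge x_1z_1)\\
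&\le d(z_1x_1'+x_1z_1')+\sigma x_1'+d\,x_1\sigma'&&(\text{by (9)})\\
&\le d(\lambda x_1'+x_1\lambda').
\end{aligned}
$$

Now put $a=h(M')/h(M)$ and $a^*=h^*(M')/h^*(M)$, so that $aa^*=M'/M$. If $M'<2M$, then $\min\{a,a^*\}<2$. Otherwise (10) and Lemma 3.2 yield

$$
\frac{M'}2\le2d\bigl(h^*(M)h(M')+h(M)h^*(M')\bigr)=2dM'\left(\frac1{a^*}+\frac1a\right).
$$

Thus $\min\{a,a^*\}\le8d$. ∎

For the rest of this section, (R) is the staircase.

**Lemma 3.4.** *There is a positive function $H$ on $(0,\infty)$ with the following properties.*

(i) *Both $H(M)$ and $M/H(M)$ are nondecreasing.*

(ii) *For $j=0,\dots,N-1$, on the interval $[t^{2j},t^{2j+2}]$ the function $H$ is proportional to $M$ if $j$ is even, and constant if $j$ is odd. It equals $T$ on the last interval.*

(iii) *$H(M)/2\le h(M)\le NH(M)$ for all $M>0$.*

*Proof:* For real $s$, let $U_0=s$, $W_0=N$ and

$$
U_i=\min\{U_{i-1},W_{i-1}\},\qquad W_i=\max\{U_{i-1},W_{i-1}\}-N/2^i.
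$$

Define $H(t^s)=t^{U_r}$. The differences $\delta_i=U_i-W_i$ satisfy $\delta_0=s-N$ and $\delta_i=N/2^i-|\delta_{i-1}|$. So each $\delta_i$ is a continuous piecewise linear function of $s$ with slopes $\pm1$.

By induction, on $[0,2N]$ the function $\delta_i$ starts at $-N/2^i$ and moves back and forth between $-N/2^i$ and $N/2^i$, in $2^i$ pieces of equal length. Since $U_r+W_r=s+1$, we have $U_r=(s+1+\delta_r)/2$. Hence $U_r$ has only the slopes 0 and 1. It vanishes at $s=0$, and has slopes $1,0,\dots,1,0$ on the intervals $[0,2],\dots,[2N-2,2N]$. This proves (i) and (ii).

Two further inductions on $i$ relate $H$ to the feasible region.

- If $u$ is feasible and $u_0\le t^s$, then $u_i\le2^it^{U_i}$ and $w_i\le2^it^{W_i}$. In particular $u_r\le NH(t^s)$.
- The point $u_i=t^{U_i}$ satisfies $w_i\ge t^{W_i}$. It is therefore feasible, and has $u_0=t^s$ and $u_r=H(t^s)$.

It remains to compare $u_0$ with the objective function. We have

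$$
e^Tx(u)-e^Tx(0)=u_0+\frac{u_0}{r+1}+\sum_{i=1}^r\frac{w_{i-1}(u)-w_{i-1}(0)-u_i}{g_{r+2+i}(u^0)}.
$$

For feasible $u$, the bound $t^{-N/2^i}\le1/2$ gives $0\le w_i(u)-w_i(0)\le u_0$ by induction. So the last sum has absolute value at most $ru_0/(t^2-r)\le u_0/(r+1)$. As $u=0$ is feasible, it follows that $\bar v=e^Tx(0)$ and

$$
u_0\le e^Tx(u)-\bar v\le2u_0. \tag{12}
$$

Since $x_1=u_r$, we obtain $H(M/2)\le h(M)\le NH(M)$. Finally, $H(M/2)\ge H(M)/2$ by (i). ∎

**Lemma 3.5.** (i) *A state with $M\le t^{2N-1}$ satisfies $\lambda\le4T/t$.*

(ii) *Let $k\in\{0,\dots,N-2\}$. If a $\rho$-balanced iteration satisfying (8) and (9) starts from a state with $M\le t^{2k+1}$, then*

$$
M^+:=\bar c^Tx^+-\bar b^Ty^+\le t^{2k+3}.
$$

*Proof:* (i) By Lemmas 3.2 and 3.4,

$$
\lambda\le\frac{4M}{H(M)}\le\frac{4t^{2N-1}}{T}=\frac{4T}{t}.
$$

(ii) Suppose that $M'>t^{2k+3}/\rho$. Then $[M,M']$ contains both $[t^{2k+1},t^{2k+2}]$ and $[t^{2k+2},t^{2k+3}/\rho]$. On one of these intervals $H$ is constant, and on the other it is proportional to $M$.

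Hence both $H$ and $M/H$ increase by a factor of at least $t/\rho$ over $[M,M']$. By Lemma 3.4(iii), both $h$ and $h^*$ increase by a factor of at least $t/(2\rho N)\ge16d$. This contradicts Lemma 3.3. Therefore $M'\le t^{2k+3}/\rho$.

If $\alpha=0$, the iterate does not move. Otherwise $\gamma=\alpha_p/\alpha$ lies in $[1,\rho]$, and

$$
\bar c^Tx^+-\bar v=\gamma(\bar c^Tx'-\bar v)-(\gamma-1)(\bar c^Tx-\bar v)\le\rho\,(\bar c^Tx'-\bar v).
$$

Both $y$ and $y'$ are dual feasible for (R), so the same argument gives $\bar v-\bar b^Ty^+\le\rho(\bar v-\bar b^Ty')$. Adding the two inequalities, we get $M^+\le\rho M'\le t^{2k+3}$. ∎

**Proof of Theorem 3.1:**

We show by induction that

$$
\sigma^k\ge\frac1t-\frac{k\rho}{t^2}\quad\text{and}\quad M^k\le t^{2k+1}\qquad(k=0,\dots,N-1). \tag{13}
$$

For $k=0$ this is the definition of $\Omega$.

Assume (13) for some $k$, and omit the superscript. Since $N\rho\le t/2$, we have $\sigma\ge t^{-2}$, so the iterate determines a state. Lemma 3.5(i) and the inequality $x_1\le T$ give

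$$
2z_1\le(1-4/t)T\le\zeta\le T,\qquad \xi\ge t^2T^2. \tag{14}
$$

In particular $x^Tz\le M\le T^2\le\xi\zeta$. Hence

$$
\nu:=\beta f\le2\xi\zeta/n\le\xi\zeta/2.
$$

Suppose now that $k\le N-2$. The system (1) for (F) consists of (8), with $\Delta\sigma=-\Delta\zeta$, together with

$$
\Delta\xi=-\Delta x_1,\qquad \zeta\Delta\xi+\xi\Delta\zeta=\nu-\xi\zeta.
$$

Using (14) and $x_1'\le T$, we find

$$
\sigma'-\sigma=\alpha\left(\zeta-\frac\nu\xi\right)-\frac\zeta\xi\,(x_1'-x_1)\ \ge\ \alpha z_1-t^{-2}.
$$

As $\sigma\ge t^{-2}$, this proves (9). As $\alpha_d\le\rho\alpha$, it also gives $\sigma^+\ge\sigma-\rho t^{-2}$. Lemma 3.5(ii) now completes the induction.

By (14), for every $k<N$,

$$
nf^k\ge\xi^k\zeta^k\ge(1-4/t)\,t^2T^3.
$$

On the other hand,

$$
nf^0\le t+(T+t^2T^2)T\le(1+1/t)\,t^2T^3.
$$

Thus $f^k/f^0\ge1-5/t>0.99$. ∎

**Remark.** At the point (7) the smallest product is $1/2$, so $\pi^0\ge t^{-3N-2}$. For $\rho=1$ we have $\log t=O(n)$. Hence $N=\Omega(n^{-1}\log(1/\pi^0))$, as stated in the Introduction.

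**Remark.** The primal iterates stay far from optimal as well. For $k\le N-2$, (13) gives $x_1^k\le NH(t^{2N-3})=NT/t\le T/192$. The proof of Lemma 3.4 exhibits a feasible point with $u_0=T^2/t^2$ and $x_1=T$. Comparing objective values by (12), we see that every optimal solution has $x_1\ge(1-2/t^2)T$.

## 4. An exponential lower bound for the infeasible method

The problem (I) has the interior feasible point $e$. By (12) and $x_1\le T$, its level sets are bounded, so its dual also has an interior feasible point.

**Theorem 4.1.** *Let $r\ge2$ and $\rho\ge1$. Consider any $\rho$-balanced run on (I) from $(e,0,e)$, with arbitrary real parameters $\beta$. For every $k<2^r$, the norm of the dual residual at the $k$th iterate exceeds $0.99$ times its initial value.*

*Proof:* The starting point is a state with $\sigma=0$ and $M=d\le t$. At any state, the primal residual in (I) is zero, and the dual residual is

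$$
(\bar c-Te_1)-\bar A^Ty-z=-(T-\sigma)e_1.
$$

So (1) takes the form (8), with $\nu=\beta f$ and $\Delta\sigma=T-\sigma$.

If $\lambda\le T$, then $\Delta\sigma\ge z_1$. In that case (9) holds and the next iterate is again a state. By Lemma 3.5 and induction, for every $k<N$ the $k$th iterate is a state with $M^k\le t^{2k+1}$ and $\sigma^k\le\lambda^k\le4T/t$. Its residual has norm $T-\sigma^k>0.99\,T$. ∎

**Remark.** The theorem remains true if, at any iterations, the first equation of (1) is replaced by the single inequality $z^T\Delta x+x^T\Delta z\le0$. Indeed, the first line of (11) then gives (10) directly. This covers every choice of targets for the individual products whose sum is at most $x^Tz$.

The point $(e,0,e)$ is on the central trajectory of the staircase. Theorem 4.1 can therefore be read as a lower bound for a warm start after a large change of one cost coefficient; see [17] for upper bounds under small changes. In this form the argument applies to every linear program.

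**Theorem 4.2.** *Let (R) be any reference problem, and let $(x^0,y^0,z^0)$ be strictly feasible for it, with gap $M^0$. Lower $\bar c_1$ by any $T>0$. Consider a run on the new problem from $(x^0,y^0,z^0)$, with common step lengths and arbitrary real $\beta$. If it halves the dual residual in $k$ iterations, then every interval $[M^0,M^*]$ with $M^*>M^0$ and $h^*(M^*)<T/4$ is covered by at most $k$ straight intervals.*

*Proof:* The start is a state with $\sigma=0$. At a state with $M\le M^*$, Lemma 3.2 gives $\sigma\le\lambda<T/2$, so the residual has not been halved. As in the preceding proof, (8) and (9) hold there, and the next iterate is a state.

Hence there is a first index $l\le k$ with $M^l>M^*$. The intervals $[M^j,M^{j+1}]$ with $j<l$ and $M^j<M^{j+1}$ cover $[M^0,M^*]$. They are straight by Lemma 3.3. ∎

The least number of straight intervals in such a cover is a version of the straight line complexity of the coordinate $x_1$, introduced in [2]. For these warm starts it is thus a lower bound even when the run follows no trajectory.

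## 5. Different step lengths in the primal and dual spaces

The rule (3) need not produce balanced runs. We handle it, and all other symmetric rules, by pairing a problem with its dual.

**Corollary 5.1.** *Let $r\ge2$.*

(i) *There are a linear program with $4r+6$ variables and a point of $S_{++}$ from which every symmetric run with $\beta\in[0,1]$ needs $2^r$ iterations to reduce the gap by one percent.*

(ii) *There is a linear program with $4r+4$ variables and $S_{++}\ne\emptyset$ on which every symmetric run from $(e,0,e)$, with arbitrary real $\beta$, needs $2^r$ iterations to reduce the dual residual by one percent.*

*Proof:* Write (F) or (I), with $\rho=1$, in the form (P). Let $(x^0,z^0)$ denote the full vectors of variables and dual slacks at its starting point. Put

$$
\mathcal P=\{x:Ax=b\},\qquad \mathcal D=\{c-A^Ty:y\in\mathbb R^m\}.
$$

The pair $(\Delta x,\Delta z)$ is determined by the first equation of (1) and the conditions $x+\Delta x\in\mathcal P$ and $z+\Delta z\in\mathcal D$.

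Consider the standard form problem with affine space $\mathcal P\times\mathcal D$ and cost vector $(c,x^0)$. Since $x^0\in\mathcal P$, its space of dual slacks is $\mathcal D\times\mathcal P$. Start it at the primal vector $(x^0,z^0)$ and the dual slack $(z^0,x^0)$.

Suppose that the primal vector is $(x,z)$ and the dual slack is $(z,x)$. Then $f$ is the same as in the original problem, and the directions are $(\Delta x,\Delta z)$ and $(\Delta z,\Delta x)$. The two steps to the boundary are therefore equal. A symmetric run takes a common step, which preserves the form of the iterate.

So the first block of the run is a run with common step lengths on the original problem. The gap in case (i), and the dual residual in case (ii), change by the same factors as in that run. The assertions follow from Theorems 3.1 and 4.1. ∎

The next theorem shows that the balance condition cannot be deleted from Theorem 3.1.

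**Theorem 5.2.** *For every $\varepsilon>0$ there is a point of $\Omega$ from which two iterations on (F), with $\beta\in[0,1]$ and unrestricted step lengths, reach a point of the central trajectory with gap at most $\varepsilon$.*

*Proof:* Here we include $\xi$ and $\zeta$ in $x$ and $z$ as their last components. Let $\mu=\min\{1,\varepsilon/n\}$, and let $\hat x=x(\mu)$ be the corresponding primal central point of (F). We construct a start whose primal direction points exactly at $\hat x$.

Put $J=\{1,\dots,r+1\}$ and $q=r+2$. The variables $x_i$ with $i\in J$ are affine coordinates on the primal affine space, and

$$
(r+1)x_q-\sum_{i\in J}x_i=0 \tag{15}
$$

holds on that space. Adding a multiple of the coefficient vector of (15) to a dual slack preserves the dual equations and the dual objective value. We may therefore take the dual interior point with $\sigma=1/(2n)$ and

$$
z_1=\frac1{2n},\qquad z_i=\frac1n\ \ (1<i\le r+1),\qquad z_q=1+\Bigl(1-\frac1n\Bigr)(r+1),\qquad z_j=1\ \ (q<j\le d).
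$$

With this dual point, the height at any primal interior point is $\sum_{j\le d}x_j$. Let $a_j=z_j\hat x_j$. Since $z_q\ge r+1$, (15) gives $a_q\ge na_i$ for all $i\in J$.

We seek a primal point with $x_i=\eta p_i$ for $i\in J$, where $\eta>0$ is small, $p>0$ and $\sum_{i\in J}p_i=1$. Then $x_q=\eta/(r+1)$, and the components $x_j$ with $j>q$ have positive limits as $\eta\to0$.

Choose $\beta f=1$. The first equation of (1) holds with $\Delta x=\kappa(\hat x-x)$ if

$$
\Delta z_j=\frac{1-\kappa a_j}{x_j}+(\kappa-1)z_j\qquad(j=1,\dots,n).
$$

This is the Newton direction provided that $\Delta z$ is orthogonal to the null space of the constraint matrix. That is, we need $\sum_j\Delta z_j\,\partial x_j/\partial x_i=0$ for all $i\in J$. After multiplication by $\eta p_i$, these equations become

$$
1-\kappa a_i+p_i(1-\kappa a_q)+\eta\,\psi_i(\eta,p,\kappa)=0\qquad(i\in J), \tag{16}
$$

where the functions $\psi_i$ are smooth near $\eta=0$.

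For $\eta=0$, the equations (16) and $\sum p_i=1$ have the solution

$$
\kappa=\frac{r+2}{a_q+\sum_{i\in J}a_i},\qquad p_i=\frac{1-\kappa a_i}{\kappa a_q-1}.
$$

It is positive, because $\kappa a_i<(r+2)/n<1$ and $\kappa a_q-1=\sum_{i\in J}(1-\kappa a_i)$.

A vector $(\dot p,\dot\kappa)$ in the kernel of the Jacobian at this solution satisfies

$$
(1-\kappa a_q)\dot p_i=(a_i+p_ia_q)\dot\kappa,\qquad \sum_{i\in J}\dot p_i=0.
$$

Summing over $i$ gives $\dot\kappa=0$, and then $\dot p=0$. By the implicit function theorem, a positive solution exists for all small $\eta>0$.

By (12), the resulting point has height at most $\bar v+2\eta\le d+2\eta\le t$. Also $\sigma\ge1/t$, so the point lies in $\Omega$.

In the first iteration take $\alpha_p=1/\kappa$ and $\alpha_d=0$. This gives $x^1=x(\mu)$. In the second choose $\beta f=\mu$. The solution of (1) is then $\Delta x=0$ and $\Delta z=z(\mu)-z^1$, so a unit step reaches the central trajectory with gap $n\mu\le\varepsilon$. In both iterations $f\ge\xi\zeta/n\ge1$, and hence $\beta\le1$. ∎

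We do not know whether there are linear programs and starting points that require exponentially many iterations of every run with unrestricted pairs $(\alpha_p,\alpha_d)$.

## Appendix. A semidefinite program of order three

For semidefinite programs, the same argument rules out any bound in terms of the dimension alone, for the infeasible method with common step lengths from a prescribed start. Given $T>8$, consider the problem

$$
\text{Minimize } g-Tx_1\quad\text{subject to}\quad X=(x_1)\oplus\begin{pmatrix}1&x_1\\x_1&g\end{pmatrix}\succeq0.
$$

Its dual slacks are the matrices

$$
Z=(z_1)\oplus\begin{pmatrix}a&-\lambda/2\\-\lambda/2&1\end{pmatrix},\qquad\lambda=z_1+\sigma,
$$

with $\sigma=T$. Both problems are strictly feasible.

Start at $x_1=z_1=a=1$, $g=2$ and $\sigma=0$. Use any Monteiro–Zhang direction [13] on each block, any real $\beta$, and any common step lengths that keep $X$ and $Z$ positive definite. The iterates retain the form above, with $\sigma'=\sigma+\alpha(T-\sigma)$, and the dual residual is proportional to $T-\sigma$.

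The height is $M=\mathrm{tr}(XZ)+\sigma x_1=a+g$, and $M^0=3$. Positive definiteness gives $x_1\le\sqrt M$ and $\lambda\le2\sqrt M$.

The proof of (10) used only the first complementarity equation and the sum of all of them. Here these are the equation of the first block and the trace of the whole equation. Hence, as long as $\lambda\le T$, (10) holds with $d=3$, and

$$
M'-M\le12\sqrt{MM'}.
$$

This implies $\sqrt{M'}<13\sqrt M$. By induction, $\sigma^k\le\lambda^k<4\cdot13^k$ whenever $4\cdot13^k\le T/2$. Therefore more than $\log_{13}(T/8)$ iterations are needed to halve the dual residual.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* **2** (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

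[3] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," *Proceedings of STOC* (2022), arXiv:2201.02186.

[4] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* **113** (2008) 1–14.

[5] M. Kojima, N. Megiddo and S. Mizuno, "Theoretical convergence of large-step primal-dual interior point algorithms for linear programming," *Mathematical Programming* **59** (1993) 1–21.

[6] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* **61** (1993) 263–280.

[7] M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* **50** (1991) 331–342.

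[8] I. J. Lustig, "Feasibility issues in a primal-dual interior-point method for linear programming," *Mathematical Programming* **49** (1990/91) 145–162.

[9] K. A. McShane, C. L. Monma and D. F. Shanno, "An implementation of a primal-dual interior point method for linear programming," *ORSA Journal on Computing* **1** (1989) 70–83.

[10] N. Megiddo, "Pathways to the optimal set in linear programming," in N. Megiddo, ed., *Progress in Mathematical Programming: Interior-Point and Related Methods* (Springer-Verlag, New York, 1989) 131–158.

[11] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Mathematics of Operations Research* **14** (1989) 97–146.

[12] S. Mehrotra, "On the implementation of a primal-dual interior point method," *SIAM Journal on Optimization* **2** (1992) 575–601.

[13] R. D. C. Monteiro and Y. Zhang, "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming," *Mathematical Programming* **81** (1998) 281–299.

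[14] B. Natura, "Circuit diameter of polyhedra is strongly polynomial," arXiv:2602.06958 (2026).

[15] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* **62** (1996) 233–252.

[16] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Mathematical Programming* **88** (2000) 565–574.

[17] E. A. Yıldırım and S. J. Wright, "Warm-start strategies in interior-point methods for linear programming," *SIAM Journal on Optimization* **12** (2002) 782–810.

[18] Y. Zhang, "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem," *SIAM Journal on Optimization* **4** (1994) 208–227.

[19] M. Zong, Y. T. Lee and M.-C. Yue, "Short-step methods are not strongly polynomial-time," arXiv:2201.02768.

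[20] "Markov decision processes have exponential straight line complexity," arXiv:2612.34243 (2026).
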